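\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tO}{\widetilde O}

\title{The globalized semismooth Newton method for quadratically regularized optimal transport is not mesh independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semismooth Newton method of Lorenz, Manns and Meyer for quadratically regularized optimal transport, which combines a shifted Newton matrix with an Armijo line search. Their experiments suggested that the number of steps needed for a fixed accuracy does not grow with the number $N$ of grid cells.

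We show that this fails even for the squared distance on an interval. There is an initial guess of class $C^{1,1}$ from which, for all Lipschitz marginals between given positive bounds and along a sequence of grids, the transport plan asymptotically does not move during the first $N^{1/30}$ steps. With backtracking factor $1/2$, the same number of steps is also needed from the zero initial guess, for a fixed pair of almost uniform densities on two disjoint intervals. For uniform marginals and bounded costs that may depend on the grid, the worst-case number of steps lies between the orders $\sqrt N$ and $N$ when the residual is measured in $L^2$. These statements concern a fixed shift of at most one. No shift of size $o(N)$ restores mesh independence, while a shift proportional to $N$ does so for the $L^2$ residual.
\end{abstract}

\section{Introduction}

In this paper we prove lower bounds for the number of Newton steps needed to solve a regularized transport problem. Given probability densities $\mu,\nu$ on two unit intervals $X,Y$, a cost $c$ on $X\times Y$ and $\gamma>0$, the problem is to minimize $\iint c\pi+\frac\gamma2\pi^2$ among all densities $\pi\ge0$ with marginals $\mu$ and $\nu$. Lorenz, Manns and Meyer~\cite{LMM} showed, under assumptions that cover all data used here, that the solution is $\pi=\gamma^{-1}(\alpha\oplus\beta-c)_+$, where $(\alpha,\beta)$ minimizes
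\[
\Phi(\alpha,\beta)=\tfrac12\norm{(\alpha\oplus\beta-c)_+}_2^2-\gamma\scp{\alpha}{\mu}-\gamma\scp{\beta}{\nu}
\]
in $L^2(X)\times L^2(Y)$. See~\cite{BSR} for the discrete case and~\cite{Nutz} for general marginals. To compute a minimizer, they discretize each interval by $N$ cells, add a shift $\varepsilon I$ to the generalized Hessian of $\Phi$ and damp the Newton step by Armijo backtracking~\cite[Algorithm~2]{LMM}. With $\varepsilon=10^{-6}$, the squared distance and $N\le1000$, they saw no growth of the iteration count and proposed to prove mesh independence~\cite[Section~4.2]{LMM}.

We show that such a result is false even for very regular data. For $c(x,y)=(x-y)^2$ and any shifts $\varepsilon_N=o(N)$ we construct one initial guess in $C^{1,1}$ from which the method needs at least $\min\{N,N/\varepsilon_N\}^{1/30}$ steps for infinitely many $N$. This holds for every $\gamma$, all line search parameters and all Lipschitz marginals between prescribed positive bounds (Theorem~\ref{thm:main}). For a fixed shift and backtracking factor $1/2$, the initial guess can be encoded in the marginals, so that the method may be started at zero (Corollary~\ref{cor:zero}). If the cost is only bounded and may depend on $N$ and on the parameters, the lower bound improves to the order $\min\{N,\sqrt{N/\varepsilon}\}$ on every grid (Theorem~\ref{thm:sqrt}). All lower bounds hold for a fixed, sufficiently small tolerance and in exact arithmetic. They concern the global phase of the iteration and say nothing about convergence near the solution.

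The classical mesh independence principles~\cite{ABPR,HU} are local. For a fixed discrete problem, dual semismooth Newton methods are analyzed in~\cite{LST,DFL}. For the continuous problem with reference measure $\mu\otimes\nu$ and Lipschitz cost, Gonz\'alez-Sanz, Nutz and Riveros Valdevenito~\cite{GNR} prove linear convergence of gradient and coordinate ascent. They combine a coercivity estimate on the active set with $L^\infty$ bounds for the iterates, and it is a mesh-independent $L^\infty$ bound that fails in our main example. The closest negative results we know concern other problems. Papadopoulos and Hinterm\"uller~\cite{PH} explain the mesh dependence of active set methods for obstacle problems by the release of one layer of nodes per step. Dussault, Frappier and Gilbert~\cite{DFG} prove a lower bound linear in the dimension for a globalized Newton-min method. Mascarenhas~\cite{Mas} and Jarre and Toint~\cite{JT} construct functions on which Newton's method with line search fails, and our examples share with~\cite{JT} the idea of forcing short steps far from the solution. We know of no earlier lower bound under mesh refinement for the method of~\cite{LMM}.

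Section~\ref{sec:method} describes the method and gives an upper bound. Section~\ref{sec:quad} treats the squared distance and Section~\ref{sec:bounded} treats bounded costs.

\paragraph{Notation.}
We identify $X$ and $Y$ with two copies of $[0,1]$, call their points rows and columns, and write $V=X\sqcup Y$. The Lebesgue measure of a set $S$ is $|S|$, and $\norm{\cdot}_p$ is the $L^p$ norm. We put $s_\pm=\max(\pm s,0)$ and $(\alpha\oplus\beta)(x,y)=\alpha(x)+\beta(y)$. For a function $f$ on $V$ we set $[f](x,y)=f(x)-f(y)$ for $x\in X$, $y\in Y$.

\section{The Newton method on a grid}\label{sec:method}

\subsection{The iteration}

Throughout we make the following assumption.

\begin{assumption}\label{ass:data}
The cost and the initial guess are bounded, and $\mu,\nu$ are probability densities with values in $[1/\Lambda,\Lambda]$ for some $\Lambda\ge2$.
\end{assumption}

Let $h=1/N$. As in~\cite[Appendix~A]{LMM}, the data and the initial guess are replaced by their averages over the cells of width $h$, for which we keep the same symbols. We combine the unknowns into the piecewise constant function $u$ on $V$ with $u=\alpha$ on $X$ and $u=-\beta$ on $Y$. With $P=[u]-c$, the current plan is $\pi=P_+/\gamma$, and the negative gradient $q$ of $\Phi$ is
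\[
q(x)=\gamma\mu(x)-\int_Y P_+\dd y,\qquad q(y)=\int_X P_+\dd x-\gamma\nu(y).
\]
The active set is $A=\{P\ge0\}$. A row and a column are \emph{neighbors} if they form an active pair, and $A(v)$ is the set of neighbors of $v\in V$. The search direction $d$ solves
\begin{equation}\label{eq:newton}
\int_{A(v)}\big(d(v)-d(v')\big)\dd v'+\eta\, d(v)=q(v)\quad(v\in V),\qquad \eta:=\varepsilon/N>0 .
\end{equation}
Testing this equation with $d$ and with an arbitrary $\varphi$ gives
\begin{equation}\label{eq:D}
D:=\scp qd=\iint_A[d]^2+\eta\norm d_2^2,\qquad
\scp q\varphi^2\le D\Big(\iint_A[\varphi]^2+\eta\norm\varphi_2^2\Big).
\end{equation}
For parameters $\theta,\kappa\in(0,1)$, the next iterate is $u+td$, where $t$ is the largest of $1,\kappa,\kappa^2,\dots$ with
\begin{equation}\label{eq:armijo}
\Phi(u+td)<\Phi(u)-\theta tD .
\end{equation}
The method stops when $\norm q_\infty\le\gamma\tau$. This is \cite[Algorithm~2]{LMM} with the scaling of marginals and tolerance from~\cite[Table~1]{LMM}, after division of the Newton system by $N$. (The update printed there has the opposite sign. We move to the point that the line search tests.) We write $u^k,P^k,A^k,q^k,d^k,t_k,D_k$ for the quantities in step $k\ge0$, and let the iteration run as long as $q^k\ne0$.

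\subsection{Basic estimates}

We use the observation from~\cite[Section~2.2]{LMM} that, up to an additive constant,
\begin{equation}\label{eq:g}
\Phi(u)=\iint g(P),\qquad g(s)=\tfrac12s_+^2-\gamma\mu(x)\nu(y)\,s .
\end{equation}

\begin{lemma}\label{lem:basic}
The iterates have the following properties.
\begin{enumerate}
\item[(a)] $\int_Vd^k=0$ and $\eta\norm{d^k}_\infty\le\norm{q^k}_\infty$.
\item[(b)] $t_k\ge\min\{1,\kappa(1-\theta)D_k/\norm{d^k}_2^2\}\ge\min\{1,\kappa(1-\theta)\eta\}$.
\item[(c)] $\norm{P^{k+1}_+-P^k_+}_2^2\le2t_kD_k$.
\item[(d)] $\sum_jt_jD_j$, $\norm{P_+^k}_2$ and $\norm{u^k}_1$ are bounded in terms of $\gamma,\theta,\Lambda,\norm c_\infty$ and $\norm{u^0}_\infty$ only.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate~\eqref{eq:newton} over $V$, and evaluate it at a maximum and a minimum of $d$. Since $\frac12s_+^2$ is convex with $1$-Lipschitz derivative, the remainder $R(t)=\Phi(u+td)-\Phi(u)+tD$ satisfies
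\[
\tfrac12\norm{(P+t[d])_+-P_+}_2^2\le R(t)\le\tfrac12t^2\norm{[d]}_2^2\le t^2\norm d_2^2 .
\]
Condition~\eqref{eq:armijo} reads $R(t)<(1-\theta)tD$, which gives (b) and (c). Finally, $\Phi$ decreases by at least $\theta t_kD_k$ in step $k$, and $g(s)\ge\frac14s_+^2+|s|/C-C$. This bounds $\sum_j t_jD_j$, $\norm{P^k_+}_2$ and $\norm{[u^k]}_1$. As $\int_Vu^k$ does not depend on $k$, (d) follows.
\end{proof}

The usual argument for descent methods now gives an upper bound.

\begin{proposition}\label{prop:upper}
At most $C(\eta+\eta^{-1})\tau^{-2}$ iterates satisfy $\norm{q^k}_2>\gamma\tau$. The constant depends only on $\gamma,\theta,\kappa,\Lambda,\norm c_\infty$ and $\norm{u^0}_\infty$.
\end{proposition}

\begin{proof}
The operator in~\eqref{eq:newton} is positive definite with norm at most $2+\eta$, so $D_k\ge\norm{q^k}_2^2/(2+\eta)$. Combine this with Lemma~\ref{lem:basic}(b) and (d).
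\end{proof}

\section{A lower bound for the squared distance}\label{sec:quad}

Let $c(x,y)=(x-y)^2$. Enlarging $\Lambda$, we assume that it is a power of two. The construction has three stages.
\begin{enumerate}
\item We choose an initial guess whose active set consists of three pieces joined by two narrow links. The length of the first step is dictated by the two larger pieces. As a result, $u$ drops on the smallest piece by a large amount $H$, and the rows next to its link land at all depths between about $H/K$ and $H/2$ (Lemma~\ref{lem:first}).
\item These rows then rise at a common speed. A long step would lift many of them far above the cost, and the available decrease of $\Phi$ is too small to pay for this (Lemma~\ref{lem:energy}). Hence almost $K$ short steps follow (Proposition~\ref{prop:stall}).
\item We repeat the construction on smaller and smaller scales with $K\to\infty$ (Theorem~\ref{thm:main}).
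\end{enumerate}
We will use an elementary Poincar\'e inequality, proved by the standard chaining argument.

\begin{lemma}\label{lem:poincare}
Let $S\subset X\times Y$ be the union of rectangles $I_i\times J_i$, $1\le i\le n$, with sides of length at least $r$, such that $|I_i\cap I_{i+1}|\ge r$ or $|J_i\cap J_{i+1}|\ge r$ for each $i<n$. Let $U\subset V$ be the union of all sides, and let $\psi(s)=s^2$ or $\psi(s)=\min(|s|,1)$. Then
\[
\iint_{U\times U}\psi\big(f(v)-f(v')\big)\le C_n\frac{|U|^2}{r^2}\iint_S\psi([f]).
\]
In particular, the mean $\bar f$ of $f$ over $U$ satisfies $\norm{f-\bar f}_{L^2(U)}^2\le C_n|U|r^{-2}\iint_S[f]^2$.
\end{lemma}

\begin{proof}
Any two sides are joined by a sequence of at most $3n$ sides and overlaps in which the product of any two consecutive members lies in $S$. Pick independent uniform points in these sets. For two consecutive points, the expectation of $\psi([f])$ is at most $r^{-2}\iint_S\psi([f])$. Now use $\psi(s+s')\le2\psi(s)+2\psi(s')$ and sum over all pairs of sides.
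\end{proof}

\subsection{The initial guess}

Define $\Gamma$ on $[0,1]$ by $\Gamma(0)=0$, $\Gamma'=0$ on $[0,\frac38]$, $\Gamma'=1$ on $[\frac58,1]$ and $\Gamma''=4$ in between. The function $p(s,r)=sr-\Gamma(s)-\Gamma(r)$ satisfies $p(1-s,1-r)=p(s,r)$ and
\begin{equation}\label{eq:p}
p=sr\ \text{ on }[0,\tfrac38]^2,\qquad p\ge\tfrac{7}{256}\ \text{ on }[\tfrac5{16},\tfrac{11}{16}]^2,\qquad p=(1-s)(1-r)\ \text{ on }[\tfrac58,1]^2 .
\end{equation}
For the inequality, write $p=\phi(s)+\phi(r)-\frac12(s-r)^2$, where $\phi(s)=\frac12s^2-\Gamma(s)$ increases on $[0,\frac12]$ and is symmetric about $\frac12$.

Consider points $z_j=(x_j,y_j)$, $0\le j\le m$, with dyadic rational coordinates, $z_0=(0,0)$ and $z_m=(1,1)$. We require that the \emph{blocks} $[x_j,x_{j+1}]\times[y_j,y_{j+1}]$ have side lengths $a_j,b_j>0$ with $\frac12<b_j/a_j<4\Lambda^2$. Define convex functions $F_1,F_2$ by $F_1(0)=F_2(0)=0$ and, on the sides of the $j$th block,
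\[
F_1'(x)=y_j+b_j\Gamma'\Big(\frac{x-x_j}{a_j}\Big),\qquad F_2'(y)=x_j+a_j\Gamma'\Big(\frac{y-y_j}{b_j}\Big).
\]
Their derivatives are Lipschitz with constant $16\Lambda^2$. Since $\Gamma(1)=\frac12$, the function $P^*(x,y)=2(xy-F_1(x)-F_2(y))$ vanishes at all $z_j$. On the $j$th block, rescaled to the unit square, it equals $2a_jb_jp$. By convexity,
\begin{equation}\label{eq:saddle}
P^*(x,y)\le2(x-x_j)(y-y_j)\quad\text{for all }x,y,j,
\end{equation}
with equality where $F_1'(x)=y_j$ and $F_2'(y)=x_j$.

A \emph{configuration} consists of such points and a smooth function $\omega\ge0$ on $X$ with
\[
\omega(x_j)>0\ \ (0<j<m),\qquad \omega=0\ \text{ on }[0,\tfrac34x_1],\qquad P^*(x,0)+\omega(x)<0\ \text{ for }x\ge\tfrac34x_1 .
\]
Its potentials are $\alpha(x)=x^2-2F_1(x)+\omega(x)$ and $\beta(y)=y^2-2F_2(y)$, so that $\alpha\oplus\beta-c=P^*+\omega$. The simplest configuration has $m=1$ and $\omega=0$.

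We \emph{refine} a configuration as follows. Choose a small dyadic number $L$, then a large power of two $K$, and put
\begin{equation}\label{eq:scales}
H=K^{13},\quad W=H^{-2}=K^{-26},\quad w=K^{-28},\quad \delta'=Ww=K^{-54},\quad\delta''=Hw=K^{-15}.
\end{equation}
Insert the points $z'=(W,2\Lambda^2W)$ and $z''=(L,2\Lambda^2L)$, and add $\delta'\chi(x/W)+\delta''\chi(x/L)$ to $\omega$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, support in $[\frac34,\frac54]$ and $\chi=1$ on $[\frac78,\frac98]$.

The added function tends to zero in $C^2$ as $K\to\infty$, and the potentials change by $O(L)$ in the supremum norm. Let $x_1$ still refer to the old configuration. If $L$ is small and then $K$ is large, the new $P^*+\omega$ is bounded above by a negative number independent of $K$ on the sets
\begin{equation}\label{eq:far}
\{x\ge\tfrac34x_1,\ y\le2\Lambda^2L\}\qquad\text{and}\qquad\{x\ge\tfrac34L,\ y\le2\Lambda^2W\}.
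\end{equation}
For the first set this follows from the last property of the old configuration. For the rest of the second set it follows from $P^*(x,0)=-2F_1(x)\le-L^2$ and $\omega\le\delta''$. Moreover, $2F_1(\frac34W)=\Lambda^2W^2>\delta'$. Thus the refinement is again a configuration. Its potentials and the associated functions are denoted by $\alpha,\beta,P^*,\omega$ from now on.

\begin{assumption}\label{ass:level}
The marginals are Lipschitz, $N$ is a power of two, $\max\{h,\eta\}\le K^{-29}$, and the initial guess satisfies $\norm{\alpha^0-\alpha}_\infty+\norm{\beta^0-\beta}_\infty\le h^3$ before averaging.
\end{assumption}

This assumption is in force until the end of Section~\ref{sec:later}, and $K$ is taken sufficiently large. We write $a\lesssim b$ for $a\le C(\log K)^Cb$, $a\approx b$ for $a\lesssim b\lesssim a$, and $\tO(b)$ for a quantity of modulus $\lesssim b$. The constants, and the threshold for $K$, may depend on $\Lambda$, the old configuration and $L$. They are uniform for $(\gamma,\theta,\kappa)$ in a compact subset of $(0,\infty)\times(0,1)^2$ and for marginals with a given bound on the Lipschitz constant. They never depend on $K$, $N$, $\eta$ or $k$.

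The coordinates of $z'$ and $z''$ cut $X$ and $Y$ into intervals $X_0,X_1,X_2$ and $Y_0,Y_1,Y_2$, numbered from the left. We set $V_i=X_i\sqcup Y_i$.

\begin{lemma}\label{lem:active}
\begin{enumerate}
\item[(a)] For $i=0,1,2$, the set $A^0$ contains a set $S_i$ as in Lemma~\ref{lem:poincare} with $U=V_i$ and $n$ independent of $K$. Here $r\approx W$ for $i=0$ and $r\approx1$ for $i=1,2$. Moreover, $|\{P^0<s\}\cap(S_1\cup S_2)|\lesssim s$ for $s\ge K^{-5}$.
\item[(b)] The active pairs with exactly one point in $V_0$ have area $\lesssim\delta'$ and include a square in $X_0\times Y_1$ of side $\approx\sqrt{\delta'}$. The same holds with $V_2$, $\delta''$ and $X_1\times Y_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the three rectangles given by~\eqref{eq:p} in every block. For $S_2$, add a small dyadic square around each old interior point $z_j$ on which $P^*+\omega\ge\omega(x_j)/2$. All these sets are unions of cells. On a rectangle with corner $z_j$ we have $P^*=2|x-x_j||y-y_j|$. After perturbing by $h^3$ and averaging, we get $P^0\ge\frac14|x-x_j||y-y_j|$ there. On the other rectangles, $P^0\gtrsim W^2$ in $S_0$ and $P^0\gtrsim1$ in $S_1\cup S_2$. This gives (a).

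(b) Write $z'=(x',y')$. The pairs in question satisfy $(x-x')(y-y')<0$. They avoid the second set in~\eqref{eq:far}, so $\omega(x)\le\delta'$. By~\eqref{eq:saddle}, the midpoint of their cell satisfies $2|x-x'||y-y'|\le\delta'+h^3$. They therefore lie in $\{|x-x'||y-y'|\le4\delta'\}$, which has area $\lesssim\delta'$. On the square in $X_0\times Y_1$ with corner $z'$ and side $\frac12\sqrt{\delta'}$, rounded down to the grid, \eqref{eq:saddle} is an equality and $P^*+\omega\ge\delta'/2$. The argument at $z''$ is the same, using the first set in~\eqref{eq:far}.
\end{proof}

\subsection{The first step}

Let $\bar d_i$ be the mean of $d^0$ over $V_i$.

\begin{lemma}\label{lem:first}
There are numbers $H_*\approx H$ and $w_*\approx w$ such that the following holds.
\begin{enumerate}
\item[(a)] $|u^1|\lesssim1$ on $V_1\cup V_2$, $\ t_0|\bar d_1-\bar d_2|\approx1$, and $t_0^2\norm{d^0-\bar d_i}_{L^2(V_i)}^2\lesssim K^{-15}$ for $i=1,2$.
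\item[(b)] $\norm{u^1+H_*}_{L^2(V_0)}^2\lesssim W(H/K)^2$.
\item[(c)] For rows $x=W-\xi$ with $w/K\le\xi\le w_*$,
\[
|u^1(x)+\ell(x)|\lesssim H/K,\qquad\text{where }\ \ell(x):=H_*\frac{\xi}{\xi+w_*}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the iteration index $0$ and note that $q$ is bounded. Lemmas~\ref{lem:poincare} and~\ref{lem:active}(a) give
\begin{equation}\label{eq:osc}
W\norm{d-\bar d_0}_{L^2(V_0)}^2+\norm{d-\bar d_1}_{L^2(V_1)}^2+\norm{d-\bar d_2}_{L^2(V_2)}^2\lesssim D .
\end{equation}
Integrating $[d]^2$ over the squares of Lemma~\ref{lem:active}(b), and using~\eqref{eq:osc} and $\sqrt{\delta'}=W/K$, we get
\[
\delta'(\bar d_0-\bar d_1)^2+\delta''(\bar d_1-\bar d_2)^2\lesssim D .
\]
Since $\int_Vq=0$, it follows that
\[
D=\scp q{d-\bar d_1}\lesssim\norm{d-\bar d_1}_1\lesssim K\sqrt D+|\bar d_1-\bar d_2|\lesssim\sqrt{D/\delta''}.
\]
On the other hand, $\int_{V_0\cup V_1}q\le\gamma(\Lambda L-2\Lambda L)+\tO(\delta'')$. Taking the indicator of $V_0\cup V_1$ for $\varphi$ in~\eqref{eq:D} thus gives $D\gtrsim1/\delta''$. We conclude that $D\approx|\bar d_1-\bar d_2|\approx1/\delta''$. Because $\int_Vd=0$, also $\norm d_1\lesssim1/\delta''$. Every $v\in V_1\cup V_2$ has $|A(v)|\gtrsim1$, so~\eqref{eq:newton} yields $|d(v)|\lesssim1/\delta''$.

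Let $e$ vanish outside $V_0$ and satisfy~\eqref{eq:newton} for $v\in V_0$. By the maximum principle,
\begin{equation}\label{eq:de}
\norm{d-e}_\infty\lesssim1/\delta''.
\end{equation}
Let $\bar e$ be the mean of $e$ over $V_0$, let $D_e=\scp qe=\iint_A[e]^2+\eta\norm e_2^2$, and let $Q=\int_{V_0}q$, so that $-Q\approx W$. As above,
\[
W\norm{e-\bar e}_{L^2(V_0)}^2+\delta'\bar e^2\lesssim D_e,\qquad D_e=Q\bar e+\tO(\sqrt{D_e})\lesssim K\sqrt{D_e}.
\]
Testing with the indicator of $V_0$ gives $D_e\gtrsim W^2/(\delta'+\eta W)\gtrsim K^2$. Hence
\begin{equation}\label{eq:e}
D_e\approx K^2,\qquad-\bar e\approx K^2/W=1/w,\qquad\norm{e-\bar e}_{L^2(V_0)}^2\lesssim K^2/W=W/(Kw)^2 .
\end{equation}
In particular $\norm e_2^2\lesssim W/w^2=(\delta'')^{-2}$, and so $\norm d_2^2\lesssim(\delta'')^{-2}$. Lemma~\ref{lem:basic}(b) gives $t_0\gtrsim\delta''$, and Lemma~\ref{lem:basic}(d) gives $t_0\lesssim1/D\lesssim\delta''$. We put $H_*=-t_0\bar e\approx\delta''/w=H$. By~\eqref{eq:de} we have $u^1=t_0e+\tO(1)$, and (a) and (b) follow from~\eqref{eq:osc} and~\eqref{eq:e}.

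For (c), let $a_*=\frac38|Y_0|$ and $w_*=\delta'/(2a_*)$. Since $h\le w/K$, we may replace $x$ by the midpoint of its cell. There $\omega=\delta'$. By~\eqref{eq:saddle} and its equality case, the neighbors of $x$ outside $Y_0$ have measure $\delta'/(2\xi)+O(h)=a_*w_*/\xi+O(h)$. For $y\in Y_0$ and $r=1-y/|Y_0|$ we have
\[
P^*(x,y)+\omega(x)=2W|Y_0|\big(r\xi/W-\Gamma(r)\big)+\delta'=2W|Y_0|\big(O(K^{-2})-\Gamma(r)\big).
\]
As $\Gamma$ grows quadratically beyond $\frac38$, the neighbors in $Y_0$ have measure $a_*+O(W/K)$. With~\eqref{eq:e}, the equation for $e$ at $x$ becomes
\[
\big(a_*(1+w_*/\xi)+O(W/K)\big)\,e(x)=a_*\bar e+\tO(K).
\]
Thus $e(x)=\bar e\,\xi/(\xi+w_*)+\tO(1/(Kw))$, and multiplication by $t_0$ gives (c).
\end{proof}

\subsection{The subsequent steps}\label{sec:later}

We cannot follow all active sets $A^k$. Instead, we show that little can be gained while the accumulated step length is small. For $k\ge1$ let
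\[
T_k=\sum_{j=1}^{k-1}t_j,\qquad E_k=\iint\big(g(P^1)-g(P^k)\big)_+,\qquad \Omega'=(X\setminus X_0)\times(Y\setminus Y_0).
\]
By~\eqref{eq:armijo} and~\eqref{eq:g},
\begin{equation}\label{eq:E}
\theta\sum_{j=1}^{k-1}t_jD_j\le E_k,\qquad\iint|g(P^k)-g(P^1)|\le2E_k .
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\ge1$,
\[
E_k+\iint_{\Omega'}\min(|P^k-P^1|,1)\lesssim K^{-5}+K^5T_k .
\]
\end{lemma}

\begin{proof}
Let $M=\min(|P^k-P^1|,P^1_+)$. A pair in $A^1$ either stays active up to step $k-1$, or its value of $P$ drops by at least $P^1$ during the steps in which it is active. In both cases $M\le\sum_{j=1}^{k-1}t_j|[d^j]|\mathbf 1_{A^j}$. By the Cauchy--Schwarz inequality, \eqref{eq:D} and~\eqref{eq:E},
\begin{equation}\label{eq:M}
\norm M_2^2\le T_kE_k/\theta .
\end{equation}

Next we show that the first step has widened the link at $z''$. Let $\Delta=t_0|\bar d_1-\bar d_2|\approx1$. Take a square $S'$ with corner $z''$ and side $\approx1$ on which $P^0\ge-\Delta/2$. We place it in $X_1\times Y_2$ if $\bar d_1>\bar d_2$, and in $X_2\times Y_1$ otherwise. By Lemma~\ref{lem:first}(a), $P^1$ equals $P^0+\Delta$ on $S'$ and $P^0$ on $S_1\cup S_2$, up to an error of squared $L^2$ norm $\lesssim K^{-15}$. For $S=S_1\cup S'\cup S_2$, Lemma~\ref{lem:active}(a) and Chebyshev's inequality give
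\[
|\{P^1<s\}\cap S|\lesssim s+K^{-15}s^{-2}\lesssim s\qquad(s\ge K^{-5}).
\]
Therefore the integral of $\min(P^1,1)^{-2}$ over $S\cap\{P^1\ge K^{-5}\}$ is $\lesssim K^5$. On this set, $\min(|P^k-P^1|,1)\le M/\min(P^1,1)$. Lemma~\ref{lem:poincare}, applied to $S$ and $f=u^k-u^1$, now yields
\begin{equation}\label{eq:trunc}
\iint_{\Omega'}\min(|P^k-P^1|,1)\lesssim\iint_S\min(|P^k-P^1|,1)\lesssim K^{-5}+K^{5/2}\norm M_2 .
\end{equation}

Since $g$ is convex and bounded below,
\[
g(s)-g(s')\le\begin{cases}Cs\min(|s-s'|,s),&s\ge1,\\ C\min(|s-s'|,1+|s|),&s<1.\end{cases}
\]
We use this with $s=P^1$ and $s'=P^k$. The pairs with $P^1\ge1$ contribute at most $C\norm{P^1_+}_2\norm M_2\lesssim\norm M_2$ to $E_k$. The other pairs in $\Omega'$ are controlled by~\eqref{eq:trunc}, because $|P^1|\lesssim1$ there. The remaining pairs contribute $\lesssim WH=K^{-13}$ by Lemma~\ref{lem:first}(a) and (b). With~\eqref{eq:M} we arrive at $E_k\lesssim K^{-5}+(K^5T_kE_k)^{1/2}$. This gives the bound for $E_k$, and then~\eqref{eq:trunc} gives the other one.
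\end{proof}

\begin{proposition}\label{prop:stall}
Under Assumption~\ref{ass:level}, for sufficiently large $K$ and $1\le k\le2K^{29/30}$,
\[
t_k\lesssim\frac1{HK}\qquad\text{and}\qquad\norm{P^k_+-P^0_+}_1\le C_0\sqrt L .
\]
Here $C_0$ depends only on $\gamma,\theta,\Lambda$ and a bound for $\norm{u^0}_\infty$.
\end{proposition}

\begin{proof}
Let $\zeta=\gamma\mu(0)/|Y_0|\approx H^2$. Call an index $k\ge1$ \emph{early} if $k\le K$ and $\zeta T_k\le H_*/4$. We will prove that $t_k\lesssim1/(HK)$ for every early $k$. If $1,\dots,k$ are early, this gives $\zeta T_{k+1}\lesssim kH/K$. By induction, all $k\le2K^{29/30}$ are then early.

Fix an early $k$ and let $1\le j\le k$. Then $T_j\lesssim1/H$, and $E_j\lesssim K^{-5}$ by Lemma~\ref{lem:energy}.

\emph{Step 1: Low columns hardly move.} By Lemma~\ref{lem:basic}(d) there is a constant $C_1$ such that $B_j=\{|u^j|\le C_1,\ |u^{j+1}|\le C_1\}$ covers at least half of $X$ and half of $Y$. The bound for $\norm{P^j_+}_2$ then implies $\norm{u^j_-}_{L^2(Y)}\le C$. A column with $u^j(y)\le-C_1-1$ is a neighbor of all rows in $B_j$, and on these rows $|t_jd^j|\le2C_1$. Hence such a column satisfies
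\begin{equation}\label{eq:col}
|t_jd^j(y)|\le2C_1+f_j(y),\qquad f_j(y):=t_j\Big(2\int_{A^j(y)}[d^j]^2\dd x\Big)^{1/2}.
\end{equation}
From $\norm{f_j}_2^2\le2t_j^2D_j$ and Lemma~\ref{lem:basic}(d) we get
\begin{equation}\label{eq:f}
\sum_{j=1}^{k-1}\norm{f_j}_2\lesssim\sqrt{T_k}\lesssim H^{-1/2},\qquad\norm{f_k}_2\lesssim\sqrt{t_k}.
\end{equation}
By Lemma~\ref{lem:first}(b) and~\eqref{eq:f}, all $y\in Y_0$ outside a set of measure $\lesssim W/K^2$ satisfy $u^1(y)\le-\frac78H_*$ and $\sum_{j=1}^{k-1}f_j(y)\le\frac1{16}H_*$. Since $2C_1K\le\frac1{16}H_*$, \eqref{eq:col} shows that $u^j(y)\le-\frac34H_*$ for these columns and all $1\le j\le k$.

If $y\notin Y_0$ and $u^j(y)\le-H/K$, then $g(P^j)-g(P^1)\gtrsim(H/K)^2$ for all rows in $B_j\setminus X_0$. By~\eqref{eq:E}, such columns have measure $\lesssim K^{-5}(K/H)^2=W/K^3$.

\emph{Step 2: Deep rows rise with speed $\zeta$.} Call $x\in X_0$ \emph{deep} at step $j$ if $-\frac23H_*\le u^j(x)\le-H/K$. As $0\le c\le1$, all neighbors of such a row satisfy $u^j\le-H/K$, and all columns with $u^j\le-\frac34H_*$ are neighbors. By Step~1,
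\[
|A^j(x)|+\eta=|Y_0|\big(1+\tO(K^{-2})\big).
\]
Moreover, $\int P^j_+(x,y)\dd y\le\int_{A^j(x)}u^j_-\lesssim\sqrt W$. Since $\mu$ is Lipschitz, $q^j(x)=\gamma\mu(0)+\tO(\sqrt W)$. Inserting these facts and~\eqref{eq:col} into~\eqref{eq:newton}, and using $W^{-1/2}=H$, we obtain
\begin{equation}\label{eq:speed}
|u^{j+1}(x)-u^j(x)-\zeta t_j|\lesssim K^{-2}\zeta t_j+1+H\norm{f_j}_2 .
\end{equation}
The sum of the right-hand sides over $1\le j<k$ is $\lesssim H/K^2+K+H^{1/2}\lesssim H/K$. Choose $Z\approx H/K$, independent of $k$, that bounds this accumulated error plus the error in Lemma~\ref{lem:first}(c). We also require $Z\ge H/K$ and $Z\ge\ell(W-w/K)$. Then every row of Lemma~\ref{lem:first}(c) with $\ell(x)\ge\zeta T_k+2Z$ satisfies
\begin{equation}\label{eq:track}
|u^j(x)+\ell(x)-\zeta T_j|\le Z\qquad(1\le j\le k).
\end{equation}
This follows by induction on $j$, because~\eqref{eq:track} and $\ell\le H_*/2$ imply that $x$ is deep at step $j$.

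\emph{Step 3: A long step is rejected.} The function $\ell$ takes all values in $[Z,H_*/2]$ and has Lipschitz constant $H_*/w_*$. Hence the rows with $2Z\le\ell(x)-\zeta T_k\le3Z$ form a set $I$ of measure $\gtrsim w/K$. They are deep at step $k$, with $u^k\ge-4Z$.

If $\zeta t_k\le16Z$, we are done. Otherwise, \eqref{eq:speed} and $H\norm{f_k}_2\lesssim\sqrt{\zeta t_k}$ give $u^{k+1}\ge\zeta t_k/2$ on $I$. On $I\times(B_k\cap Y)$ we thus have $P^k<0$ and $P^{k+1}\ge\zeta t_k/4$. Lemma~\ref{lem:basic}(c), \eqref{eq:E} and Lemma~\ref{lem:energy} imply
\[
\frac wK(\zeta t_k)^2\lesssim t_kD_k\lesssim E_{k+1}\lesssim K^{-5}+K^5t_k .
\]
For $s=HKt_k$ this reads $K^{-5}s^2\lesssim K^{-5}+K^{-9}s$ by~\eqref{eq:scales}. Hence $s\lesssim1$, as claimed.

\emph{Step 4: The plan stays in place.} By Lemma~\ref{lem:first}(a) and Lemma~\ref{lem:energy}, $|P^k-P^0|\le K^{-2}$ on $X_2\times Y_2$ outside a set of area $\lesssim K^{-3}$. The complement of $X_2\times Y_2$ has area at most $3\Lambda^2L$. The second assertion follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(d).
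\end{proof}

\subsection{A fixed problem}

We can now pass to a single initial guess. We write $\pi_N^k$ for the $k$th plan on the grid with $N$ cells.

\begin{theorem}\label{thm:main}
Let $c(x,y)=(x-y)^2$ on $[0,1]^2$, let $\Lambda\ge2$, and let the shifts $\varepsilon_N>0$ satisfy $\varepsilon_N/N\to0$. Put $k_N=\min\{N,N/\varepsilon_N\}^{1/30}$. There are $\alpha^0,\beta^0\in C^{1,1}([0,1])$ and an infinite set $\mathcal N$ of powers of two with the following property. For all $\gamma>0$, $\theta,\kappa\in(0,1)$ and all Lipschitz probability densities $\mu,\nu$ with values in $[1/\Lambda,\Lambda]$, the method started at $(\alpha^0,\beta^0)$ satisfies
\[
\max_{k\le k_N}\norm{\pi_N^k-\pi^0}_1\to0\quad(N\to\infty,\ N\in\mathcal N),\qquad\pi^0:=\gamma^{-1}(\alpha^0\oplus\beta^0-c)_+ .
\]
The first marginal of $\pi^0$ is not $\mu$. For every $\tau<1/\Lambda$ and all sufficiently large $N\in\mathcal N$, no iterate with $k\le k_N$ passes the stopping test.
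\end{theorem}

\begin{proof}
Start with the simplest configuration and $N_2=1$, and refine for $n=3,4,\dots$ as follows. Choose $L_n\le1/n$, then a power of two $N_n>N_{n-1}$, and let $K_n$ be the largest power of two with $K_n^{29}\le\min\{N_n,N_n/\varepsilon_{N_n}\}$. By taking $L_n$ small and then $N_n$ large, we ensure three things:
\begin{enumerate}
\item The two potentials change by at most $2^{-n}N_{n-1}^{-3}$ in total in the supremum norm.
\item The function added to $\omega$ has $C^2$ norm at most $2^{-n}$.
\item Proposition~\ref{prop:stall} applies whenever $\gamma\in[\frac1n,n]$, $\theta,\kappa\in[\frac1n,1-\frac1n]$ and the marginals are $n$-Lipschitz.
\end{enumerate}
The potentials converge uniformly and are bounded in $C^{1,1}$. Their limits $\alpha^0,\beta^0$ therefore lie in $C^{1,1}$, and they satisfy Assumption~\ref{ass:level} at every level $n$. Since $k_{N_n}\le2K_n^{29/30}$ and $L_n\to0$, Proposition~\ref{prop:stall} gives the convergence along $\mathcal N=\{N_n: n\ge3\}$.

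Every configuration has $P^*(0,y)+\omega(0)\le0$, so $\pi^0(0,\cdot)=0$. The continuous function $\mu-\int\pi^0\dd y$ thus exceeds $\tau$ on an interval at $x=0$. It is the $L^1(X)$ limit of $q^k/\gamma$, uniformly for $k\le k_N$, and the last assertion follows.
\end{proof}

\begin{remark}\label{rem:shift}
The proof shows that $\norm{q^k}_1$ stays away from zero, so a stopping test in $L^1$ or $L^2$ does not help. For these tests the condition $\varepsilon_N/N\to0$ cannot be dropped. If $\varepsilon_N/N$ stays between two positive constants, Proposition~\ref{prop:upper} bounds the number of steps independently of $N$. The shift is then of the same order as the Newton matrix itself.
\end{remark}

One may hope that a natural initial guess avoids the problem. However, when no pair is active at zero, the first iterate is a multiple of the marginals. This lets us move the construction into the data. The backtracking factor $1/2$ below is the one used in~\cite{LMM}.

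\begin{corollary}\label{cor:zero}
Let $\gamma>0$, $\varepsilon\in(0,1]$, $\theta\in(0,1)$ and $\kappa=\frac12$. There are $b>1$ and probability densities $\mu$ on $[0,1]$ and $\nu$ on $[b,b+1]$, as close to $1$ in $C^{1,1}$ as we wish, with the following property. For the squared distance, the zero initial guess and any tolerance $\tau<\frac12$, the method needs more than $N^{1/30}$ steps for infinitely many $N$.
\end{corollary}

\begin{proof}
Take $\alpha^0,\beta^0$ and $\mathcal N$ from Theorem~\ref{thm:main} with $\Lambda=2$. For a large integer $i$, put $\sigma=2^i\gamma/\varepsilon$ and $b=(2\sigma-\int\alpha^0-\int\beta^0)^{1/2}$. After translating $Y$ to $[0,1]$, the cost is $\tilde c=(x-y-b)^2$. The functions
\[
\mu(x)=1+\frac{\alpha^0(x)-\int\alpha^0-b(2x-1)}\sigma,\qquad\nu(y)=1+\frac{\beta^0(y)-\int\beta^0+b(2y-1)}\sigma
\]
have integral one, tend to $1$ in $C^{1,1}$ as $i\to\infty$, and satisfy
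\begin{equation}\label{eq:encode}
\sigma\mu\oplus\sigma\nu-\tilde c=\alpha^0\oplus\beta^0-(x-y)^2 .
\end{equation}
Let $N\in\mathcal N$ with $N\ge2^i$. At zero the active set is empty. The trial step $t$ therefore leads to $(\sigma'\mu,\sigma'\nu)$ with $\sigma'=\gamma tN/\varepsilon$. For large $i$ we have $2\gamma\sigma'\le tD\le3\gamma\sigma'$, and the remainder from the proof of Lemma~\ref{lem:basic} is $R(t)=\frac12\norm{(\sigma'\mu\oplus\sigma'\nu-\tilde c)_+}_2^2$.

For $t=2^i/N$ we have $\sigma'=\sigma$. By~\eqref{eq:encode}, $R(t)$ is bounded independently of $i$ and $N$, so this step is accepted for large $i$. All earlier trials have $\sigma'\ge2\sigma$. Since $\tilde c\le2\sigma(1+o(1))$, they give $R(t)\ge\sigma'^2/8>tD$ and are rejected. The iteration depends only on $P$ and the marginals, so from the first iterate on it coincides with that of Theorem~\ref{thm:main}.
\end{proof}

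\section{A lower bound for bounded costs}\label{sec:bounded}

For bounded costs a simpler mechanism gives a much larger exponent. We arrange that every step detaches a small unbalanced piece from the active set, and that this piece forces the next step to be short.

\begin{theorem}\label{thm:sqrt}
For $\theta,\kappa\in(0,1)$ there is $a>0$ with the following property. For all $N\in\mathbb N$ and $\gamma,\varepsilon>0$ there is a cost $c$, constant on the cells and with $\norm c_\infty\le25\gamma$, such that for $\mu=\nu=1$ and the zero initial guess
\[
\norm{q^k}_1\ge\gamma/2\qquad\text{for all }k\le a\min\{N,\sqrt{N/\varepsilon}\}.
\]
\end{theorem}

\begin{proof}
By scaling we may assume $\gamma=1$. Let $s_*=\kappa(1-\theta)$, and let $\vartheta>0$ be small in terms of $s_*$. In this proof the constants in $O(\cdot)$ are absolute, and we redefine
\[
w=h\lceil\sqrt\eta/h\rceil,\qquad K=\lfloor\vartheta/w\rfloor,\qquad\delta=s_*\eta/4 .
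\]
Then $\eta\le w^2$ and $w\le2\max\{h,\sqrt\eta\}$. We may assume $K\ge20$: otherwise, for small $a$, only $k=0$ is concerned and $c=0$ will do. It suffices to treat $k\le s_*K/400$.

Split $X$ into intervals $I_1,\dots,I_K$ of length $w$ and a rest $X_*$. Split $Y$ into intervals $J_1,\dots,J_K$ of length $2w$ and a rest $Y_*$. Define
\[
c=\begin{cases}-2&\text{on }X_*\times Y_*\text{ and }I_j\times J_j,\\
-(j-\frac32)\delta&\text{on }I_j\times Y_*,\\
s_*/12&\text{on }X_*\times J_j,\\
25&\text{on }I_i\times J_j,\ i\ne j.\end{cases}
\]
All iterates are constant on each of these intervals. We call the piece $U_j=I_j\sqcup J_j$ \emph{free} at the first step at which $I_j\times Y_*$ is inactive, \emph{waiting} before that step and \emph{used} after it. Let $n_k$ be the number of free pieces at step $k$, and let $s_k=t_k/\eta$. We prove by induction that $n_k\ge1$, $s_*\le s_k\le40$ and
\begin{equation}\label{eq:move}
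t_kd^k=\begin{cases}-s_k/3+O(s_kw)&\text{on the free pieces},\\ O(s_kn_kw)&\text{elsewhere.}\end{cases}
\end{equation}
Initially only $U_1$ is free. Suppose that the claims hold before step $k$ and that $n=n_k\ge1$.

\emph{The active set.} Since $w\sum_in_i\le\vartheta$, we have $u^k=-s_i/3+O(\vartheta)$ on a piece that was free at step $i<k$, and $u^k=O(\vartheta)$ elsewhere. Hence $A^k$ consists of $X_*\times Y_*$, all $I_j\times J_j$, the sets $I_j\times Y_*$ of the waiting pieces and the sets $X_*\times J_j$ of the used pieces. Moreover $q^k=O(1)$, and $q^k\le-1+O(\vartheta)$ on $X_*$. In particular $\norm{q^k}_1\ge\frac12$.

\emph{The direction.} Write $d=d^k$. By Lemma~\ref{lem:basic}(a), $\eta d=O(1)$. Regard the intervals as vertices and the active rectangles as edges. Each free piece is then a component, and the other intervals form one tree. Integrating~\eqref{eq:newton} over one side of an edge shows that $[d]=O(1/w)$ on $I_j\times J_j$ and $[d]=O(1)$ on the other active rectangles. Integrating over a component shows that $\eta d$ has mean $-\frac13$ on a free piece and mean $nw/(2-3nw)$ on the tree. As $\eta/w\le w$, this proves~\eqref{eq:move}. Since $nw\le\vartheta$ and $K\le\vartheta w/\eta$, \eqref{eq:D} also gives
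\[
D_k=O(K)+\big(\tfrac13+O(\vartheta)\big)nw/\eta\le nw/\eta .
\]

\emph{The step length.} The sets $X_*\times J_j$ of the free pieces have total area at least $nw$. On them, $P^k<0$ and $P^{k+1}\ge s_k/4-1$. Lemma~\ref{lem:basic}(c) yields $(s_k/4-1)_+^2\le2s_k$, so $s_k\le40$. Lemma~\ref{lem:basic}(b) yields $s_k\ge s_*$.

\emph{The next free piece.} For a waiting piece let $p_j^k$ be the value of $P^k$ on $I_j\times Y_*$. Integrating~\eqref{eq:newton} over $U_j$ shows that on this rectangle
\[
[d]=-r_k-p_j^k+O(\eta/w),\qquad r_k:=\frac{1+3\eta\,d|_{Y_*}}{|Y_*|}=1+O(\vartheta).
\]
Thus $p_j^k$ decreases with $k$, and $0\le p_j^k\le K\delta=O(w)$. The number $r_k$ does not depend on $j$. With $\rho_i=\sum_{l<i}r_lt_l$ we get, for all $i\le k+1$ up to and including the step at which $U_j$ is free,
\[
|p_j^i-(j-\tfrac32)\delta+\rho_i|=O(wK\eta)=O(\vartheta\eta)<\delta/2 .
\]
The increments of $\rho_i$ lie in $[3\delta,80\eta]$, so $\rho_k\le\frac45K\delta$. Hence there is $j\le K$ with $\delta\le(j-\frac32)\delta-\rho_k<2\delta$. This piece is waiting at step $k$ and free at step $k+1$. Thus $n_{k+1}\ge1$, and the induction is complete.
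\end{proof}

\section{Conclusion}

The globalized semismooth Newton method of~\cite{LMM} is not mesh independent. Along a sequence of grids, the number of steps can grow like a power of $N$ for the squared distance, fixed $C^{1,1}$ densities close to one and the zero initial guess. The cause is a first step that is harmless in $L^2$ but large in $L^\infty$. Theorem~\ref{thm:main} shows that no choice of shifts of size $o(N)$ prevents this for all $C^{1,1}$ initial guesses.

We have not tried to optimize the exponent $1/30$, and the grids in that construction are far finer than those used in practice. There is thus no conflict with the experiments in~\cite{LMM}, and we do not decide whether the iteration count is bounded for the particular data used there, or for $C^\infty$ data in general. For bounded costs, a fixed shift and a small fixed $L^2$ tolerance, Theorem~\ref{thm:sqrt} and Proposition~\ref{prop:upper} place the worst case between the orders $\sqrt N$ and $N$. The exact order remains open.

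\end{document}
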